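\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{The Price of Realized Regret in Two-Player Zero-Sum Repeated Bayesian Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers zero-sum repeated games with finitely many types and actions, independent private types, and public actions. Li, Langbort and Shamma proposed that a player summarize the history by the stage, the belief on his own type, and a regret vector that accumulates realized payoffs. We show that this statistic is not sufficient in general, and determine how much is lost when it is used as well as possible. In a $T$-stage game with payoffs in $[0,1]$, the infimum of the loss is at most $\sqrt{TH(q)/2}$, where $H(q)$ is the entropy of the opponent's type. The bound does not depend on the action sets or on the number of the player's own types. If he has several types, it relies on the belief being stored exactly. The order $\sqrt T$ is attained in a fixed game with two opponent types, and the constant is asymptotically sharp as their number grows. Bounds of the same kind, of order $\sqrt\lambda$, hold in $\lambda$-discounted games. In contrast, re-solving the dual linear program at the realized regret can lose an amount linear in $T$, even for a player without private information. With many types on both sides, it can lose almost the whole payoff range.
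\end{abstract}

\section{Introduction}
A player in a long game would rather keep a short summary of the past than the whole history. In a zero-sum repeated Bayesian game \cite{AM}, his belief on the opponent's type cannot serve this purpose, because computing it requires the opponent's strategy.

Dual games replace this belief by a vector with one entry for each type of the opponent \cite{DM,Ros}. If the player has no private information, the vector is updated by adding the expected payoffs of his mixed action \cite{DM,LS}. If both players have private information, the next vector is itself a decision variable of the recursion \cite{DMM,GO}, and can be found by a linear program (LP) \cite{OL}. Safe re-solving in poker carries a similar vector forward \cite{BJB}.

Li, Langbort and Shamma \cite{LLS} gave LP formulations for the primal and dual games, together with a much simpler update. The player adds to the vector the payoffs of the action pair that was actually played, averaged by the new belief on his own type. We call the result the \emph{realized regret}. They state that the stage, the belief and the realized regret form a sufficient statistic, and their algorithms solve the dual LP at this statistic in every stage.\footnote{Throughout, \cite{LLS} means the version of March 2017. Our counterexamples concern its regret update and the statements that rest on it, not its LP formulations of the game values.} The simpler update turns out not to be equivalent to the exact one. It is still attractive, since it is explicit and involves no optimization. We therefore ask: \emph{how much can a player secure if he makes the best possible use of this statistic?} We call the gap to the game value the price of realized regret.

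Our answer has three parts. First, the price has an exact interpretation. If the player has at least two types, it equals what he loses by observing only the payoffs of the realized action pair, for all pairs of types, instead of the opponent's action (Theorem~\ref{th:code}).

Second, for payoffs in $[0,1]$ the price is at most $\sqrt{TH(q)/2}$ (Theorem~\ref{th:upper}). Neither the order in $T$ nor the constant can be improved in general (Theorem~\ref{th:lower}). For the upper bound, the player runs an exact security strategy against a simulated opponent, and uses the realized payoffs only to steer the simulation. Theorem~\ref{th:disc} treats discounted games.

Third, re-solving can be far worse than the statistic requires. In one game in which the player has a single type, the price has order $\sqrt T$ and re-solving loses order $T$ (Theorem~\ref{th:one}). With many types on both sides, re-solving can lose nearly everything (Theorem~\ref{th:two}). In the discounted versions of these examples, a longer look-ahead does not help.

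The closest earlier bounds compare a strategy with the limit of the normalized values. Blackwell's strategy \cite{Bl} uses realized vector payoffs and gives a loss of order $\sqrt T$ for a player without private information. The single-type case of our upper bound is a version of it. Heuer \cite{He} constructed asymptotically optimal strategies for private information on both sides, and general signals are treated in \cite{MSZ}. The $T$-stage value can, however, exceed $T$ times the limit by order $\sqrt{T\ln|K|}$ when the player has $|K|$ types \cite{Ne}. We compare with the $T$-stage value directly, which removes all dependence on $|K|$. Likewise, the classical $\sqrt T$ examples \cite{Za,Ne} separate the value from its limit, whereas ours separate two classes of strategies at the same horizon.

Several tools are borrowed. The simulation is in the spirit of control with a guide \cite{KS} and response-based approachability \cite{BS}. Its analysis uses exponential weights \cite{CL} with a look-ahead step \cite{RS}. Hiding data in small perturbations of a control goes back to Bismut \cite{Bi}, and our lower bound uses the moment argument behind the strong converse in coding theory \cite{Ar}.

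Section II deals with finite horizons and Section III with discounted games. Section IV examines re-solving in two examples, and Section V lists open questions.

\section{$T$-Stage Repeated Bayesian Games}
We write $\Delta(X)$ for the set of probability distributions on a finite set $X$, $e_j$ for the $j$th unit vector, and $\mathbf 1$ for the all-ones vector.

Player 1, the maximizer, has a finite type set $K$ and a finite action set $A$. Player 2 has finite sets $L$ and $B$. The types $k$ and $l$ are drawn once, independently, from priors $p$ and $q$ with full support, and each player learns only his own. At stage $t$ the players choose $a_t$ and $b_t$ simultaneously, and both actions are then observed. Player 1's stage payoff is $M^{kl}_{a_t,b_t}$. Let
\[
M_{a,b}=(M^{kl}_{a,b})_{k\in K,l\in L},\qquad \rho=\max M-\min M,\qquad H(q)=-\sum_l q^l\ln q^l .
\]
We call $M_{a,b}$ the \emph{payoff array} of $(a,b)$.

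To reuse the lemmas later, we let the total payoff be $\sum_t\theta_tM^{kl}_{a_t,b_t}$ for a nonzero, nonnegative, nonincreasing and summable sequence $\theta$. Stages of weight zero are not played. Put $\|\theta\|=(\sum_t\theta_t^2)^{1/2}$. The $T$-stage game has $\theta_t=1$ for $t\le T$ and $\theta_t=0$ afterwards. For it we replace the subscript $\theta$ by $T$.

For a behavior strategy $\sigma$ of player 1, define
\[
u_l(\sigma)=\min_\tau\E_{\sigma,\tau}\Big[\sum_t\theta_tM^{kl}_{a_t,b_t}\,\Big|\,l\Big],\qquad J(\sigma)=\sum_lq^lu_l(\sigma),
\]
where $\tau$ ranges over the strategies of player 2. Thus $J(\sigma)$ is the worst case payoff of $\sigma$. The game value is $V_\theta=\max_\sigma J(\sigma)$, and a maximizer $\sigma^*$ is a security strategy. All results are stated for player 1. Those for player 2 follow by exchanging roles.

\subsection{Regret-based and payoff-based strategies}
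Let $r_t^k\in\Delta(A)$ be the mixed action of type $k$ at stage $t$. The statistic of \cite{LLS} starts from $p_1=p$ and a vector $\nu_1\in\R^L$, and evolves by
\begin{align}
p_{t+1}^k&=p^{+k}(a_t,r_t,p_t):=\frac{p_t^kr_t^k(a_t)}{\sum_{k'}p_t^{k'}r_t^{k'}(a_t)},\label{eq:belief}\\
\nu_{t+1}&=\nu_t+m_t,\qquad\text{where } m_t^l=\sum_kp_{t+1}^kM^{kl}_{a_t,b_t}.\label{eq:regret}
\end{align}
After an action of probability zero, the belief is left unchanged. A strategy is \emph{regret-based} if $r_t=f(t,p_t,\nu_t)$ for some $\nu_1$ and some function $f$ with values in $\Delta(A)^K$. Let $R_T$ be the supremum of $J$ over these strategies. The \emph{price of realized regret} is $V_T-R_T$. Our lower bounds on the price allow any $\nu_1$. Our upper bounds hold with the initial regret $\nu_1=-u(\sigma^*)$ of \cite{LLS}.

A \emph{payoff history} is a sequence $g=(a_s,M_{a_s,b_s})_{s<t}$. A strategy is \emph{payoff-based} if it depends only on $k$ and the payoff history. Let $\hat V_\theta$ be the supremum of $J$ over these strategies.

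\begin{theorem}\label{th:code}
In every game, $R_T\le\hat V_T$. If $|K|\ge2$, then $R_T=\hat V_T$.
\end{theorem}
\begin{proof}
Under a regret-based strategy, $(p_t,\nu_t)$ is a function of the payoff history, by induction on $t$. This gives the inequality.

Let $|K|\ge2$. We may assume $|A|\ge2$, since otherwise player 1 has only one strategy. Fix a payoff-based $\sigma$ and $\varepsilon>0$. We construct a nearby payoff-based $\sigma'$ under which the statistic $(p(g),\nu(g))$ determines $g$.

Treat the payoff histories one at a time, in order of length. When $g$ is treated, $p(g)$ is already defined and has full support. Choose $r=\sigma'(\cdot,g)$ with positive entries and with $\|r^k-\sigma(k,g)\|_1\le\varepsilon2^{-t}$ for all $k$, where $t$ is the stage of $g$. We require the beliefs $\pi_a=p^+(a,r,p(g))$, $a\in A$, to satisfy two conditions.
\begin{enumerate}
\item They differ from each other, from $p$, and from all beliefs constructed earlier.
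\item If $M_{a,b}\ne M_{a,b'}$, then $\sum_k\pi_a^k(M^{kl}_{a,b}-M^{kl}_{a,b'})\ne0$ for some $l$.
\end{enumerate}
There are finitely many ways to violate these conditions, and each forces a polynomial in $r$ to vanish. Each polynomial can be taken to be nonzero on $\Delta(A)^K$. Indeed, $\pi_a=\pi_{a'}$ forces $r^k(a)r^{k'}(a')=r^{k'}(a)r^k(a')$ for $k\ne k'$. In the other cases, use the fact that $r\mapsto\pi_a$ maps onto the interior of $\Delta(K)$: a target $\pi$ is obtained by taking $r^k(a)$ to be a small multiple of $\pi^k/p^k(g)$. Hence the admissible $r$ are dense, and the choice is possible.

By the first condition, only the empty history has belief $p$, and the belief at $g'=(g,a,M_{a,b})$ determines $g$ and $a$. It therefore determines $\nu(g)$. Then $\nu(g')$ determines $m_t$, which determines $M_{a,b}$ by the second condition. So $g\mapsto(p(g),\nu(g))$ is injective, and $\sigma'$ is regret-based.

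Against any $\tau$, the plays of $\sigma$ and $\sigma'$ can be coupled to agree with probability at least $1-\varepsilon$. Thus $J(\sigma')\ge J(\sigma)-\varepsilon\rho\sum_t\theta_t$. Let $\varepsilon\to0$.
\end{proof}

In particular, the price is zero if $|K|\ge2$ and $b\mapsto M_{a,b}$ is injective for every $a$. The strategy $\sigma'$ stores the history in the digits of the belief, so it is not a practical way to save memory. Its role is to identify exactly what the statistic permits.

\subsection{Playing against a simulated opponent}
We next convert an arbitrary strategy $\sigma$ into a payoff-based one. For $\eta>0$ and $d\in\R^L$, let
\[
\Phi(d)=\frac1\eta\ln\sum_lq^le^{\eta d^l}.
\]
This function is convex, its gradient lies in $\Delta(L)$, $\Phi(0)=0$, and
\begin{equation}\label{eq:coord}
d^l\le\Phi(d)+\eta^{-1}\ln(1/q^l).
\end{equation}
Let $z\in\R^L$, $c>0$, $m\in[\min M,\max M]^L$ and $w=\nabla\Phi(d+cz)$. Convexity gives $\Phi(d+cz)\le\Phi(d)+c\,w\cdot z$. Hoeffding's lemma says that $\ln\E e^X\le\E X+h^2/8$ if $X$ lies in an interval of length $h$. It gives
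\[
\Phi(d+cz-cm)-\Phi(d+cz)=\frac1\eta\ln\sum_lw^le^{-\eta cm^l}\le-c\,w\cdot m+\frac{\eta c^2\rho^2}8 .
\]
Adding the two bounds, we obtain
\begin{equation}\label{eq:step}
\Phi\big(d+c(z-m)\big)\le\Phi(d)+c\,w\cdot(z-m)+\eta c^2\rho^2/8 .
\end{equation}

The algorithm below feeds $\sigma$ with simulated actions $\tilde b_t$ in place of the real ones. The vector $d_t$ records how far the real payoffs lag behind the simulated payoffs.

\begin{algorithm}[Running $\sigma$ against a simulated opponent]\label{alg}\normalfont
Set $\pi_1=p$ and $d_1=0$. At stage $t$, with $\tilde h_t=(a_s,\tilde b_s)_{s<t}$, do the following.
\begin{enumerate}
\item Set $r_t^k=\sigma_t(k,\tilde h_t)$ for every $k\in K$. Define $G_t:\Delta(B)\to\R^L$ by
\[
G_t^l(y)=\sum_{k,a,b}\pi_t^kr_t^k(a)\,y(b)\,M^{kl}_{a,b}.
\]
\item Let $y_t$ minimize $\Phi(d_t+\theta_tG_t(y))$ over $y\in\Delta(B)$, breaking ties by a fixed rule that does not use the true type.
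\item Play $a_t\sim r_t^k$, where $k$ is the true type. Independently and privately, draw $\tilde b_t\sim y_t$.
\item Set $\pi_{t+1}=p^+(a_t,r_t,\pi_t)$ and $\hat m_t^l=\sum_k\pi_{t+1}^kM^{kl}_{a_t,b_t}$. Set $d_{t+1}=d_t+\theta_t(G_t(y_t)-\hat m_t)$.
\end{enumerate}
\end{algorithm}

The algorithm uses $b_t$ only through $M_{a_t,b_t}$. Averaging over its private draws, conditionally on $k$ and the payoff history, gives an equivalent payoff-based behavior strategy $\hat\sigma$ (Kuhn's theorem).

\begin{lemma}\label{le:sim}
For every $\sigma$, every $\eta>0$ and every $l\in L$,
\[
u_l(\hat\sigma)\ge u_l(\sigma)-\frac{\ln(1/q^l)}\eta-\frac{\eta\rho^2\|\theta\|^2}8 .
\]
Consequently, $V_\theta-\hat V_\theta\le\rho\|\theta\|\sqrt{H(q)/2}$.
\end{lemma}
\begin{proof}
Fix $l$ and a strategy $\tau$ of this type. Let $\mathcal F_t$ be generated by $(a_s,b_s,\tilde b_s)_{s<t}$. Then $\pi_t$, $d_t$, $G_t$ and $y_t$ are $\mathcal F_t$-measurable. The joint probability of $k$ and these actions is $p^k\prod_{s<t}r_s^k(a_s)$ times a factor that does not depend on $k$. Hence the law of $k$ given $\mathcal F_t$ is $\pi_t$. Given $\mathcal F_t$, the pair $(k,a_t)$ and the actions $b_t$ and $\tilde b_t$ are independent. It follows that
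\begin{equation}\label{eq:means}
\E[\hat m_t\mid\mathcal F_t,b_t]=G_t(e_{b_t}),\qquad \E\hat m_t^l=\E M^{kl}_{a_t,b_t},\qquad \E G_t^l(y_t)=\E M^{kl}_{a_t,\tilde b_t}.
\end{equation}

Let $w_t=\nabla\Phi(d_t+\theta_tG_t(y_t))$. The first order condition in step 2 gives $w_t\cdot G_t(y_t)\le w_t\cdot G_t(e_b)$ for every $b\in B$. By (\ref{eq:means}), $\E[w_t\cdot(G_t(y_t)-\hat m_t)]\le0$. Inequality (\ref{eq:step}) now yields
\[
\E\Phi(d_{t+1})\le\E\Phi(d_t)+\eta\theta_t^2\rho^2/8 .
\]
We sum over $t$, use (\ref{eq:coord}) and (\ref{eq:means}), and pass to the limit if there are infinitely many stages. This gives
\begin{equation}\label{eq:lag}
\E\sum_t\theta_tM^{kl}_{a_t,\tilde b_t}-\E\sum_t\theta_tM^{kl}_{a_t,b_t}\le\frac{\ln(1/q^l)}\eta+\frac{\eta\rho^2\|\theta\|^2}8 .
\end{equation}

The first expectation in (\ref{eq:lag}) is at least $u_l(\sigma)$. To see this, consider a player 2 who faces $\sigma$. He can draw the actions $b_t$ privately according to $\tau$, compute $y_t$, which does not require knowing $k$, and play $\tilde b_t\sim y_t$. This randomized strategy produces the same law of $(k,(a_t,\tilde b_t)_t)$ as the algorithm. The first claim follows.

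For the second claim, take $\sigma=\sigma^*$, average over $l$ with weights $q^l$, and take the infimum of the loss over $\eta$.
\end{proof}

\begin{theorem}\label{th:upper}
In every $T$-stage repeated Bayesian game,
\[
V_T-R_T\le\rho\sqrt{TH(q)/2}.
\]
\end{theorem}
\begin{proof}
For $|K|\ge2$, combine Theorem~\ref{th:code} and Lemma~\ref{le:sim}.

Let $|K|=1$, so that $M_{a,b}\in\R^L$, and put $z=u(\sigma^*)/\sum_t\theta_t$. For every $w\in\Delta(L)$ there is $x_w\in\Delta(A)$ such that
\begin{equation}\label{eq:blackwell}
\sum_ax_w(a)\,w\cdot M_{a,b}\ge w\cdot z\qquad\text{for all }b\in B.
\end{equation}
Otherwise, the minimax theorem gives $y\in\Delta(B)$ with $\sum_by(b)\,w\cdot M_{a,b}<w\cdot z$ for all $a$. Playing $y$ at every stage would then show that $w\cdot u(\sigma^*)<(\sum_t\theta_t)\,w\cdot z$, which contradicts the definition of $z$.

Let $d_t=(t-1)z-(\nu_t-\nu_1)$, and play $x_w$ with $w=\nabla\Phi(d_t+z)$. This strategy is regret-based. By (\ref{eq:step}) and (\ref{eq:blackwell}), $\E\Phi(d_{T+1})\le\eta\rho^2T/8$ against every strategy of player 2. Since $d_{T+1}=u(\sigma^*)-\sum_tm_t$, inequality (\ref{eq:coord}) bounds the loss by $H(q)/\eta+\eta\rho^2T/8$. Take the infimum over $\eta$.
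\end{proof}

\subsection{Tightness of the bound}
Fix $n\ge2$ and a rational $\kappa\in(1/n,1)$. In the \emph{guessing game} $\mathcal G(n,\kappa)$, $L=\{1,\dots,n\}$ and $q$ is uniform. The set $K$ and the prior $p$ are arbitrary, and the payoffs do not depend on $k$. Each player either names a type in $L$ or abstains, which we denote by $0$. Put
\[
\beta_0=0,\qquad\beta_j=(e_j-\kappa\mathbf 1)/n\quad(j\in L),\qquad\beta_*=(1-\kappa)/n .
\]
No entry of any $\beta_j$ exceeds $\beta_*$. Since $\|\beta_j\|_1<1$, the numbers $2^{-n}(1+\beta_j\cdot o)$ form a rational probability distribution on the outcomes $o\in\{-1,1\}^n$, and its mean is $\beta_j$. Choose an integer $Q$ and maps $O_j:\mathbb Z_Q\to\{-1,1\}^n$ that carry the uniform distribution to these distributions. Let $A=B=\{0,\dots,n\}\times\mathbb Z_Q$ and
\[
M^{kl}_{(i,c),(j,c')}=\beta_i^l-O_j^l(c+c').
\]
Thus player 1 earns $\beta_i^l$ for his own guess. If either player draws his second coordinate uniformly, player 1 pays $\beta_j^l$ on average for the guess of player 2. The payoff array shows him the outcome $o_t=O_{j_t}(c_t+c_t')$, but not the guess $j_t$.

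A player 1 who sees the guesses can protect himself by copying them.

\begin{lemma}\label{le:copy}
Fix a distribution of the first guess $i_1$, and let $\bar\beta=\E\beta_{i_1}$. Every strategy $\sigma$ with this distribution satisfies $u_l(\sigma)\le\theta_1(\bar\beta^l-\beta_*)$ for all $l$. One such strategy attains equality for all $l$. In particular, $V_\theta\ge-\theta_1\beta_*$.
\end{lemma}
\begin{proof}
Suppose that type $l$ always guesses $l$ and draws $c_t'$ uniformly. Then the first stage has expected payoff $\bar\beta^l-\beta_*$, and every later stage has expected payoff at most $0$.

Conversely, let player 1 draw $c_t$ uniformly and guess $i_t=j_{t-1}$ for $t\ge2$. Against type $l$ he obtains
\[
\theta_1\bar\beta^l-\sum_t(\theta_t-\theta_{t+1})\E\beta_{j_t}^l\ge\theta_1(\bar\beta^l-\beta_*).
\]
The bound on $V_\theta$ is the case $i_1=0$.
\end{proof}

Against a payoff-based strategy, player 2 can hide occasional correct guesses in the noise. He stops just before the evidence makes guessing profitable for player 1.

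\begin{lemma}\label{le:hide}
Fix $s>0$ and $\alpha\in(0,1]$. In $\mathcal G(n,\kappa)$, along any sequence of weights with $\theta_1/\|\theta\|\to0$,
\begin{equation}\label{eq:hide}
\liminf\frac{V_\theta-\hat V_\theta}{\|\theta\|}\ge(1-\kappa)\,s\,\Big(1-\kappa^{-1}e^{\alpha s^2/2}n^{-\alpha/(1+\alpha)}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Fix $\kappa'\in(1/n,\kappa)$ and put $\delta_t=s\theta_t/\|\theta\|$. Then $\sum_t\delta_t^2=s^2$ and $\max_t\delta_t=\delta_1\to0$.

First, we define a strategy of player 2 recursively. He always draws $c'_t$ uniformly. Let $w_t$ be the law of $l$ given $o_1,\dots,o_{t-1}$, and call stage $t$ \emph{active} if $\max_lw_t^l\le\kappa'$. At an active stage, type $l$ guesses $l$ with probability $n\delta_t$ and abstains otherwise. At an inactive stage he abstains. Whatever player 1 does, the conditional density of $o_t$ with respect to the uniform distribution is
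\[
f_{t,l}(o)=1+\delta_t(o^l-\kappa\,\mathbf 1\cdot o)
\]
at an active stage, and $1$ at an inactive stage. So $w_t$ does not depend on the strategy of player 1, and it stays constant from the first inactive stage on. Since $|f_{t,l}-1|\le n\delta_1$, one stage multiplies $w_t^l$ by at most $(1+n\delta_1)/(1-n\delta_1)$. For small $\delta_1$ we therefore have $w_t^l\le\kappa$ for all $t$ and $l$.

Let player 1 use a payoff-based strategy. Given $o_1,\dots,o_{t-1}$, his guess $i_t$ is independent of $l$. A guess $i\ne0$ then earns $(w_t^i-\kappa)/n\le0$ on average. The conditional mean of $o_t^l$ is $(1-\kappa)\delta_t$ at an active stage and $0$ otherwise. Let $E$ be the event that some stage is inactive. We obtain
\begin{equation}\label{eq:gain}
\hat V_\theta\le-(1-\kappa)(1-P(E))\sum_t\theta_t\delta_t=-(1-\kappa)\,s\,\|\theta\|\,(1-P(E)).
\end{equation}

Next, we bound $P(E)$. Fix $N$. Let $E_l$ be the event that there is a first inactive stage $t\le N+1$ and that $l$ is the least index with $w_t^l>\kappa'$. These events are disjoint and depend only on $o_1,\dots,o_N$. If $P_l$ is the law of the outcomes given type $l$, then Bayes' rule gives $P_l(E_l)/n\ge\kappa'P(E_l)$.

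Let $P_0$ be the law with density $f_{t,0}(o)=1-\delta_t\kappa\,\mathbf 1\cdot o$ at active stages and $1$ at inactive stages. Here activity is the same function of the past outcomes as before. Let $\Lambda_l=dP_l/dP_0$ on the first $N$ outcomes. An active stage contributes a factor $1+X$ to $\Lambda_l$, where $X=\delta_to_t^l/f_{t,0}(o_t)$. Under $P_0$, $X$ has conditional mean $0$, and $|X|\le\delta_t/(1-n\delta_1)$. By Taylor's formula, the conditional mean of $(1+X)^{1+\alpha}$ is at most $1+\frac12\alpha(1+\alpha)\delta_t^2(1+o(1))$, uniformly in $t$. Hence
\[
\E_0\Lambda_l^{1+\alpha}\le\exp\big(\alpha(1+\alpha)s^2/2+o(1)\big),
\]
uniformly in $N$. H\"older's inequality and the disjointness of the events $E_l$ give
\begin{align*}
\kappa'\sum_lP(E_l)\le\frac1n\sum_l\E_0[\Lambda_l1_{E_l}]
&\le\Big(\frac1n\sum_l\E_0\Lambda_l^{1+\alpha}\Big)^{\frac1{1+\alpha}}\Big(\frac1n\sum_lP_0(E_l)\Big)^{\frac\alpha{1+\alpha}}\\
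&\le e^{\alpha s^2/2+o(1)}\,n^{-\alpha/(1+\alpha)} .
\end{align*}
Letting $N$ increase gives the same bound for $\kappa'P(E)$. Insert it in (\ref{eq:gain}), use $V_\theta\ge-\theta_1\beta_*$, and let $\kappa'\to\kappa$.
\end{proof}

\begin{theorem}\label{th:lower}
There are constants $c_n>0$, $n\ge2$, with $c_n\to1$, such that the following holds. For every $n$, $K$ and $p$, there is a game with $|L|=n$ and uniform $q$, not depending on $T$, in which
\[
\liminf_{T\to\infty}\frac{V_T-R_T}{\rho\sqrt{TH(q)/2}}\ge c_n .
\]
\end{theorem}
\begin{proof}
We use $\mathcal G(n,\kappa)$, where $\rho\le2+1/n$ and $H(q)=\ln n$. By Theorem~\ref{th:code}, $V_T-R_T\ge V_T-\hat V_T$.

Take first $\kappa=7/8$, $\alpha=1$ and $s^2=(\ln n)/4$. The last factor in (\ref{eq:hide}) is $1-\frac87n^{-3/8}$, which is positive for all $n\ge2$.

Next fix a rational $\varepsilon\in(0,1)$. For $n>1/\varepsilon$, take $\kappa=\alpha=\varepsilon$ and $s^2=2\ln n/(1+2\varepsilon)$. The last factor in (\ref{eq:hide}) is now
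\[
1-\varepsilon^{-1}n^{\varepsilon/(1+2\varepsilon)-\varepsilon/(1+\varepsilon)},
\]
which tends to $1$ as $n\to\infty$. So the right side of (\ref{eq:hide}), divided by $(2+1/n)\sqrt{(\ln n)/2}$, tends to $(1-\varepsilon)/\sqrt{1+2\varepsilon}$. It remains to let $\varepsilon$ tend to $0$ sufficiently slowly with $n$.
\end{proof}

\subsection{A player with a single type}
In the guessing game, the statistic fails because the payoffs hide the opponent's action. It can also fail because a sum forgets its terms. The next result shows that the hypothesis $|K|\ge2$ in Theorem~\ref{th:code} is needed.

Let $L=\{1,2\}$, let $q$ be uniform, and let $A=B=\{0,1\}\times\mathbb Z_3$. For a bijection $\xi:\mathbb Z_3\to\{-1,0,1\}$, put
\begin{equation}\label{eq:rps}
M^{k1}_{(i,c),(j,c')}=-M^{k2}_{(i,c),(j,c')}=3(i-j)+\xi(c+c').
\end{equation}

\begin{theorem}\label{th:single}
In game (\ref{eq:rps}), $V_T-R_T=0$ if $|K|\ge2$. If $|K|=1$, then $V_T-R_T\ge0.15\sqrt T$ for all large $T$.
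\end{theorem}
\begin{proof}
The six payoff arrays in each row are distinct, so the first claim follows from Theorem~\ref{th:code}.

Let $|K|=1$. Drawing $i_1$ and all $c_t$ uniformly and playing $i_t=j_{t-1}$ shows that $V_T\ge-3/2$. Under a regret-based strategy, the law of $i_t$ depends only on $t$ and $Z_t=\sum_{s<t}M^{k1}_{a_s,b_s}$. Let type 1 always play $j=1$ and type 2 always play $j=0$, both with uniform $c'$.

Generate two independent plays, one against each type, and mark them by superscripts. Then $D_t=Z_t^{(2)}-Z_t^{(1)}$ satisfies $D_1=0$ and
\[
D_{t+1}=D_t+X_t+\zeta_t,\qquad X_t=3\big(1+i_t^{(2)}-i_t^{(1)}\big)\ge0 .
\]
Here $\zeta_t$ is independent of the past and of $X_t$, and takes the values $-2,\dots,2$ with probabilities $(1,2,3,2,1)/9$. The expected payoff of player 1 is $-S/2$, where $S=\sum_{t\le T}\E X_t$. When $D_t=0$, the two plays use the same mixed action, so $X_t$ has conditional mean $3$. Hence $\sum_{t\le T}P(D_t=0)\le S/3$.

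Write $y^-=\max(-y,0)$. For an integer $y$, the difference $\E(y+\zeta_t)^--y^-$ equals $4/9$ if $y=0$, equals $1/9$ if $|y|=1$, and vanishes otherwise. It is thus at most $\frac43P(y+\zeta_t=0)$. Since $(D_t+X_t)^-\le D_t^-$, we get
\[
\E D_T^-\le\frac43\sum_{t=2}^TP(D_t=0)\le\frac{4S}9 .
\]
On the other hand, $\E D_T^-\ge\E(\sum_{t<T}\zeta_t)^--S$. The variance of $\zeta_t$ is $4/3$, so the central limit theorem gives $13S/9\ge(1-o(1))\sqrt{2T/(3\pi)}$, uniformly over strategies. Finally, $\frac9{26}\sqrt{2/(3\pi)}>0.15$.
\end{proof}

\section{$\lambda$-Discounted Repeated Bayesian Games}
Now let $\theta_t=\lambda(1-\lambda)^{t-1}$ with $\lambda\in(0,1)$, and use the subscript $\lambda$. Then $\|\theta\|^2=\lambda/(2-\lambda)$. In \cite{LLS}, the update (\ref{eq:regret}) is replaced by the anti-discounted update
\begin{equation}\label{eq:anti}
\nu_{t+1}=\frac{\nu_t+\lambda m_t}{1-\lambda},
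\end{equation}
and the stage is dropped from the statistic. Accordingly, a regret-based strategy now has the form $r_t=f(p_t,\nu_t)$, and $R_\lambda$ is the supremum of $J$ over such strategies.

\begin{theorem}\label{th:disc}
If $|K|\ge2$, then $R_\lambda=\hat V_\lambda$ and
\[
V_\lambda-R_\lambda\le\rho\sqrt{\frac{\lambda H(q)}{4-2\lambda}} .
\]
If $|K|=1$, then $V_\lambda-R_\lambda\le\rho\sqrt{(\lambda\ln|L|)/2}$. For every $K$, the games of Theorem~\ref{th:lower} satisfy
\[
\liminf_{\lambda\to0}\frac{V_\lambda-R_\lambda}{\rho\sqrt{\lambda H(q)/4}}\ge c_n .
\]
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{th:code} uses only that $\nu_{t+1}$ is a function of $(\nu_t,m_t)$ that is injective in $m_t$. There are countably many payoff histories, and each is treated after finitely many others. The resulting statistic separates histories of all lengths, so the stage is not needed. Thus $R_\lambda\le\hat V_\lambda$, with equality if $|K|\ge2$. The first claim now follows from Lemma~\ref{le:sim}. The last follows from Lemma~\ref{le:hide} with the parameters of Theorem~\ref{th:lower}, because $\theta_1/\|\theta\|=\sqrt{\lambda(2-\lambda)}\to0$.

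Let $|K|=1$. Put $z=u(\sigma^*)$, $\nu_1=-z$ and $d_t=-\nu_t-z$. By (\ref{eq:anti}),
\[
(1-\lambda)d_{t+1}=d_t+\lambda(z-m_t),\qquad(1-\lambda)^Nd_{N+1}=\sum_{t\le N}\theta_t(z-m_t).
\]
Let $\Psi(d)=\eta^{-1}\ln\sum_le^{\eta d^l}$. This function satisfies (\ref{eq:step}) and $d^l\le\Psi(d)$. It also satisfies $(1-\lambda)\Psi(d/(1-\lambda))\le\Psi(d)$, because the $\ell^{1/(1-\lambda)}$ norm is at most the $\ell^1$ norm.

Play the mixed action $x_w$ of (\ref{eq:blackwell}) with $w=\nabla\Psi(d_t+\lambda z)$. It depends only on $\nu_t$, and
\[
(1-\lambda)\E\Psi(d_{t+1})\le\E\Psi(d_t)+\eta\lambda^2\rho^2/8 .
\]
Multiplying by $(1-\lambda)^{t-1}$ and summing gives
\[
\E\sum_{t\le N}\theta_t(z^l-m_t^l)\le\frac{\ln|L|}\eta+\frac{\eta\lambda\rho^2}8
\]
for every $l$ and every strategy of player 2. Let $N\to\infty$ and take the infimum over $\eta$.
\end{proof}

\section{Case Study: Re-Solving the Dual LP}
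In the dual game with parameters $(p,\nu)$, player 2 chooses his own type $l$ at the start and pays an additional $\nu^l$. A security strategy of player 1 in this game maximizes
\begin{equation}\label{eq:dual}
\min_l\big(\nu^l+u_l(\sigma)\big).
\end{equation}
The algorithms of \cite{LLS} solve this problem at $(p_t,\nu_t)$ in every stage and play the first mixed action of a solution. We call this \emph{re-solving}. In the $T$-stage game, the dual game has $T+1-t$ stages and the update is (\ref{eq:regret}). In the discounted game, it is truncated to a fixed look-ahead and the update is (\ref{eq:anti}). The initial regret is $-u(\sigma^*)$, computed in a truncated game in the discounted case. The two results below hold for every look-ahead and every rule for choosing among optimal solutions.

\subsection{Private information on both sides}
\begin{theorem}\label{th:two}
Let $n\ge2$ and $0<\varepsilon<1/2$. There is a game with $|K|=|L|=n$ and payoffs in $[0,1]$ in which $V_T=(1-1/n)T$ and re-solving earns $1-1/n+\varepsilon(T-1)$. In its discounted version, $V_\lambda=1-1/n$ and re-solving earns $\lambda(1-1/n)+(1-\lambda)\varepsilon$.
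\end{theorem}
\begin{proof}
Let $K=L=\{1,\dots,n\}$ with uniform priors, $A=\{0,\dots,n\}$, and $|B|=1$. Action $0$ pays $\varepsilon$. An action $a\ne0$ pays $1$ if $a=k$ and $l\ne k$, and pays $0$ otherwise.

On average over $l$, the action $a=k$ pays $1-1/n$, and every other action pays less. So for any weights, the unique security strategy always plays $a=k$, and its vector $u$ has equal entries. This gives the values and shows that $\nu_1$ has equal entries. Since a minimum is at most an average, the same strategy is the unique maximizer of (\ref{eq:dual}) at $(p_1,\nu_1)$. Hence re-solving plays $a_1=k$.

We now have $p_2=e_k$ and $\nu_2^k<\nu_2^l$ for all $l\ne k$. At any such statistic, only action $0$ pays anything against $l=k$. If action $0$ is always played, entry $k$ remains the smallest and becomes as large as possible. So every maximizer of (\ref{eq:dual}) starts with action $0$. This action preserves the belief and the order of the entries of the regret. Therefore re-solving plays $0$ from stage $2$ on.
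\end{proof}

The example shows where the argument of \cite{LLS} fails. Its dual recursion takes the minimum over $l$ separately after each action of player 1, as if player 2 could choose his type after seeing that action. For one stage and $\nu=0$, the recursion gives $\varepsilon$, whereas the dual value is $1-1/n$. The example also contradicts the performance bound stated in \cite{LLS} for the discounted algorithm, since that bound tends to zero as the look-ahead grows.

\subsection{Private information on one side}
When $|K|=1$, the increment $m_t$ is an unbiased sample of the exact increment of \cite{DM,LS}. One might then expect re-solving to lose only order $\sqrt T$. In fact it can pay at a constant rate to cancel noise that it should ignore.

\begin{theorem}\label{th:one}
In $\mathcal G(2,7/8)$ with $|K|=1$, we have $V_T\ge-1/16$ and $V_T-R_T=\Theta(\sqrt T)$, but the worst case payoff of re-solving is at most $-3(T-1)/32$. In the discounted version, $V_\lambda\ge-\lambda/16$, but the worst case payoff of re-solving is at most $-3(1-\lambda)/32$.
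\end{theorem}
\begin{proof}
The bounds on the values are those of Lemma~\ref{le:copy}. The order of the price follows from Theorem~\ref{th:upper} and the first choice of parameters in the proof of Theorem~\ref{th:lower}.

Let $\omega=1$ in the $T$-stage game and $\omega=\lambda$ in the discounted game. By Lemma~\ref{le:copy}, the first guess of any maximizer of (\ref{eq:dual}) maximizes $\min_l(\nu_t^l+\omega\bar\beta^l)$. Put $D_t=\nu_t^1-\nu_t^2$. If $D_t\le-\omega/2$, then guessing $1$ makes this minimum equal to $\nu_t^1+\omega\beta_*$, and every other distribution of the guess gives less. The case $D_t\ge\omega/2$ is symmetric. So re-solving never abstains when $|D_t|\ge\omega/2$.

Let both types of player 2 always abstain and draw $c_t'$ uniformly. Then the outcomes are independent and uniform on $\{-1,1\}^2$, and the play is independent of $l$. Given the past and $i_t$, the variable $D_{t+1}$ takes three values, at least $2\omega$ apart, with probabilities $1/4$, $1/2$ and $1/4$. At most one of them lies in $(-\omega/2,\omega/2)$. Hence at every stage $t\ge2$, player 1 guesses with probability at least $1/2$. A guess earns $(1/2-\kappa)/2=-3/16$ on average, abstaining earns $0$, and the outcomes have mean zero. Summing over the stages gives both bounds.
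\end{proof}

\section{Conclusion and future work}
The belief and the realized regret do not form a sufficient statistic, even together with the stage. Their price is at most $\rho\sqrt{TH(q)/2}$, and neither the order in $T$ nor the constant can be improved in general. Re-solving the dual LP at this statistic can lose order $T$, so a player who re-solves should use the optimized update of \cite{DMM,OL}. A player who sees only payoff arrays can use Algorithm~\ref{alg}, which adds a belief and one vector in $\R^L$ to the memory of the strategy it runs.

Two questions remain open. For $|K|\ge2$, our regret-based strategies read the belief with unbounded precision, and we do not know whether $O(\log T)$ bits of the statistic suffice for a loss of order $\sqrt T$. We also do not know the best constant for a fixed number of opponent types.

\end{document}
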